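# A pivoting barrier algorithm for exact linear feasibility in $O(n^{2.53}\log(n+\bar\chi_A^*))$ arithmetic operations

Claude

*Autonomous unpublished manuscript*

## Abstract

Layered-step interior-point algorithms solve a real system $Ax=b$, $x\ge0$ exactly, with an operation count that depends only on the $m\times n$ matrix $A$. When $n=O(m)$, the best earlier bound known to us in terms of the condition number $\bar\chi_A$ is about $n^{3.37}\log(n+\bar\chi_A)$. We give a deterministic algorithm in the real-number model that finds a solution or a certificate of infeasibility with $O(n\log(n+\bar\chi_A^*))$ rank-one updates of a least squares problem. Here $\bar\chi_A^*$ is the infimum of $\bar\chi$ over column scalings of $A$. The algorithm needs no estimate of this number as input. It takes $O(mn^2\log(n+\bar\chi_A^*))$ operations with classical linear algebra and $O(n^{2.53}\log(n+\bar\chi_A^*))$ with fast matrix multiplication. With $\log R$ added to the logarithm, the same bounds hold for linear programs that have an optimal dual slack vector whose nonzero entries lie in $[1/R,R]$.

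*Keywords:* Linear inequalities; Layered-step interior-point method; Rank-one update; Circuit imbalance

## 1. Introduction

The interior-point method of Karmarkar [1] saves work by updating its least squares problem one weight at a time. Gonzaga [2] and Vaidya [3] combined this device with path following to solve linear programs in $O(n^3L)$ arithmetic operations, where $L$ is the bit size of the data $(A,b,c)$. Tardos [4] showed that a polynomial bound need not depend on $b$ or $c$. Vavasis and Ye [5] extended this to real matrices with their layered least squares (LLS) algorithm, which takes $O(n^{3.5}\log(n+\bar\chi_A))$ iterations. Here $A$ is an $m\times n$ matrix of rank $m$, and $\bar\chi_A$ is the supremum of $\|A^{\mathrm T}(ADA^{\mathrm T})^{-1}AD\|$ over positive diagonal $D$. Megiddo, Mizuno and Tsuchiya [6] removed $\bar\chi_A$ from the search direction by trying every candidate layering. They used rank-one updates to compute all the candidates for the price of one LLS step, namely $O(nm^2)$ operations.

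Independence of $b$ has remained expensive, even for the feasibility problem

$$Ax=b,\qquad x\ge0. \tag{1}$$

Ye [7] solved (1) in $O(n^{2.5}\log(n+\bar\chi_A))$ iterations. Dadush, Huiberts, Natura and Végh [8] obtained nearly that count for optimization, with $\bar\chi_A$ replaced by $\bar\chi_A^*=\inf_\Lambda\bar\chi_{A\Lambda}$, where $\Lambda$ ranges over positive diagonal matrices. The closest result to ours is due to Dadush, Natura and Végh [9]. They reduce (1) to $O(m)$ approximate linear programs. With the solver of [10], this takes $O(mn^\omega\log^2n\,\log(n+\bar\chi_A))$ operations, where $\omega\approx2.37$ is the current matrix multiplication exponent. The factor $m$ appears because a solution may have $m$ widely separated scales, and each scale gets its own run of an interior-point method. A recent preprint [11] announces a bound with no condition number, but of much higher degree: $O(nm^2+m^{50})$.

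In this paper, we show that all the scales can share one run. Put $\ell=\log(n+\bar\chi_A^*)$, and let $\nu$ be $n$ plus the number of nonzero entries of $A$. In the real-number model, our algorithm solves (1) or proves it infeasible with $O(n\ell)$ pivots, each consisting of a ratio test and at most two rank-one updates (Theorem 4). Its two implementations take

$$O\big(n(m^2+\nu)\,\ell\big)\qquad\text{and}\qquad O\big(n^{2.53}\,\ell\big)$$

operations, the second using fast matrix multiplication. For feasibility, then, $L$ can simply be replaced by $\ell$ in the classical bound $O(n^3L)$. When $n=O(m)$, the first bound is the cost of $O(\ell)$ LLS steps, and the second lowers the exponent in [9] from about $3.37$ to $2.53$.

The method also optimizes when one side of the problem has a well-scaled solution. Suppose that some primal optimal solution, or some optimal dual slack vector, has its nonzero entries in $[1/R,R]$, and that $R$ is given. We then find an optimal solution of that side in $O(n^{2.53}\log(n+R))$ operations, with no other condition on the real data (Theorem 5 and Corollary 1). Chubanov [12] proved that such problems can be solved in time polynomial in $n$ and $\log R$. We also treat arbitrary $A$ and $b$ with a random $c$ (Corollary 2). We do not obtain these bounds for optimization when both $b$ and $c$ are unrestricted.

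Several ingredients have precedents. Doubling a column weight, and fixing the variable once its weight passes a threshold, is the scheme of Chubanov [12,13]. Following a piecewise linear model of a monotone curve goes back to Katzenelson [14], and a recent preprint on fast linear programming [15] also uses single-coordinate updates. Chen et al. [16] maintain strongly connected components by contracting arcs of large flow while continuing the same barrier method. Our proximity estimates follow [4,9], and the delayed matrix updates follow Sankowski [17]. The new ingredients are a potential that survives every change of scale in $b$, and a rule for releasing variables that allows an exact solution to be recovered at the end.

## 2. Least squares step

Throughout, $\operatorname{Rank}(A)=m\ge1$. An arithmetic operation is an addition, subtraction, multiplication, division or comparison of real numbers. We write $e$ for the vector of ones and $e_j$ for a unit vector, and we fix a vector $d$ with $Ad=b$. Consider the linear program

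$$\text{minimize } c^{\mathrm T}x\quad\text{subject to } Ax=b,\ x\ge0 \tag{2}$$

and its dual

$$\text{maximize } b^{\mathrm T}y\quad\text{subject to } A^{\mathrm T}y+s=c,\ s\ge0. \tag{3}$$

Our iterates satisfy

$$Ax=Ae+tb \tag{4}$$

for a parameter $t>0$. If $x\ge0$, then $z=(x-e)/t$ satisfies $Az=b$ and $z\ge-e/t$. The aim is therefore to drive $t$ to infinity.

A step is specified by a set $J$ of *released* indices, positive weights $w_j$, and targets $a_j(t)$ that are affine in $t$. For $j\notin J$ define the residual $r_j=(a_j(t)-x_j)/w_j$. The step solves

$$\text{minimize } 2c^{\mathrm T}x+\sum_{j\notin J}r_j^2\quad\text{subject to (4)}. \tag{5}$$

Released variables carry no penalty, so they play the part of a separate layer. We never store their values. When we say that $x$ satisfies (4), we mean that it does so for some choice of $x_J$.

Let $D=\operatorname{diag}(w_1^2,\dots,w_n^2)$ and $g(t)=e+td-a(t)$, and put

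$$V=\{v\in\operatorname{Im}A^{\mathrm T}: v_J=0\},\qquad S=\{s\in c+\operatorname{Im}A^{\mathrm T}: s_J=0\}.$$

**Lemma 1.** *Suppose that $S\neq\emptyset$. There is a unique $s(t)\in S$ with $Ds(t)+g(t)\in V^\perp$, and it is affine in $t$. Problem (5) has an optimal solution $\hat x(t)$, affine in $t$, such that*

$$\hat x_j(t)=a_j(t)-w_j^2s_j(t)\qquad(j\notin J).$$

*At this solution $r_j=w_js_j(t)$ for $j\notin J$, and the gradient of $\sum_{j\notin J}r_j^2$ with respect to $x$ is $-2s(t)$.*

**Proof.** The condition on $s(t)$ says that it minimizes the strictly convex function $\frac12s^{\mathrm T}Ds+g(t)^{\mathrm T}s$ over $S$. This gives existence, uniqueness and affine dependence on $t$.

We have $V^\perp=\ker A+\operatorname{span}\{e_j:j\in J\}$. Hence the vector

$$a(t)-Ds(t)=e+td-(Ds(t)+g(t))$$

becomes a solution $\hat x(t)$ of (4) after a change of its entries in $J$, and this change can be chosen affine in $t$. The formulas for $r_j$ and the gradient follow by substitution. The gradient of the objective of (5) is then $2(c-s(t))\in\operatorname{Im}A^{\mathrm T}$, which proves optimality. □

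## 3. Algorithm

We first recall two proximity estimates. We then state the algorithm and analyze its two modes.

### 3.1. Proximity

A nonzero vector of a subspace is *elementary* if its support is minimal. The circuit imbalance $\kappa_A$ is the largest ratio $|h_i/h_j|$ of two nonzero entries of an elementary vector $h$ of $\ker A$. We set $\kappa_A=1$ if $\ker A=\{0\}$.

We use three known facts [8,18]. First, $\kappa_A\le\bar\chi_A$. Second, the elementary vectors of $\operatorname{Im}A^{\mathrm T}$ give the same ratio $\kappa_A$. Third, every $h\in\ker A$ has a *conformal decomposition* $h=\sum_l h^l$ into elementary vectors, meaning that $h^l_ih_i>0$ whenever $h_i^l\ne0$.

**Lemma 2** (cf. [9]). *Let $I\subseteq\{1,\dots,n\}$.*

*(i) For every $h\in\ker A$ there is an $h'\in\ker A$ with $h'_I=h_I$ and $\|h'\|_\infty\le\kappa_A\|h_I\|_1$.*

*(ii) Suppose that (1) is feasible, $\varepsilon>0$, $Az=b$, and $z_i\ge-\varepsilon$ for $i\in I$. Then there is an $f$ with $Af=b$, $f_I\ge0$ and $\|f-z\|_\infty\le n\kappa_A\varepsilon$.*

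**Proof.** For (i), keep the terms of a conformal decomposition of $h$ whose supports meet $I$. Each kept term satisfies $\|h^l\|_\infty\le\kappa_A\|h^l_I\|_1$, and the norms $\|h^l_I\|_1$ sum to $\|h_I\|_1$.

For (ii), let $f^0$ solve (1) and decompose $f^0-z=\sum_lh^l$ conformally. Let $P=\{i\in I:z_i<0\}$, and put $\alpha_i=|z_i|/(f_i^0-z_i)\le1$ for $i\in P$. Let $\beta_l$ be the largest $\alpha_i$ with $i\in P$ and $h^l_i\neq0$, or zero if there is no such $i$. Set $f=z+\sum_l\beta_lh^l$.

For $i\in P$ we have $f_i\ge z_i+\alpha_i(f^0_i-z_i)=0$. For $i\in I\setminus P$, the entry $f_i$ lies between $z_i\ge0$ and $f_i^0\ge0$. Finally,

$$\|f-z\|_\infty\le\kappa_A\sum_l\sum_{i\in P}\alpha_ih^l_i=\kappa_A\sum_{i\in P}|z_i|\le n\kappa_A\varepsilon.\qquad\square$$

### 3.2. A pivoting algorithm

The algorithm has a *dual mode*, which seeks an optimal solution of (3), and a *primal mode*, which seeks a solution of (1). Both take a parameter $\theta\ge1$, whose choice is discussed in Section 5. Let $K=2^k$ be the least power of two with $K\ge(100n^2\theta^2)^2$, and let $N=42nk$. Then $k=O(\log(n+\theta))$. Since $k\le\sqrt K$, we have

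$$100\,n^2\theta^2k\le K. \tag{6}$$

The indices outside $J$ are divided into a set $I$ of *barrier* indices and a set $H$ of *held* indices. A barrier index has target $a_j(t)=2w_j$ and obeys

$$w_j/2\le x_j\le2w_j\qquad(j\in I). \tag{7}$$

Its penalty $r_j^2$ is a local quadratic substitute for a logarithmic barrier.

Held indices occur only in the primal mode. A held index has an entry time $t_j$ and an estimate $u_j$ of its value in a solution of (1). Its weight is $w_j=\theta$, its target is $a_j(t)=1+tu_j$, and it obeys

$$-1\le r_j\le1,\qquad t\le Kt_j\qquad(j\in H). \tag{8}$$

Released indices keep their last weights and targets, which no longer affect the step.

**Algorithm.** Replace $c$ by $c/\theta$ in the dual mode, and by $0$ in the primal mode. Set $I=\{1,\dots,n\}$, $H=J=\emptyset$, $w=e$, $t=1/(1+4\|d\|_\infty)$ and $x=e+td$.

*Step 1 (corrector).* Keep $t$ fixed and move $x$ along the closed segment to $\hat x(t)$. If an inequality in (7) or (8) is tight somewhere on this segment, stop at the first such point and go to Step 3.

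*Step 2 (predictor).* Increase $t$, keeping $x=\hat x(t)$, until an inequality in (7) or (8) becomes tight. If none ever does, leave $t$ unchanged and go to Step 4.

*Step 3 (pivot).* Choose one index $j$ with a tight inequality, apply the rule below that fits it, and return to Step 1.

- (a) If $j\in I$, set $w_j:=x_j$. If now $w_j=K$, remove $j$ from $I$. In the dual mode it then enters $J$. In the primal mode it enters $H$, with $t_j:=t$, $u_j:=(x_j-1)/t$ and $w_j:=\theta$.
- (b) If $j\in H$ and $t=Kt_j$, move $j$ to $J$.
- (c) If $j\in H$ and $t<Kt_j$, set $u_j:=(x_j-1)/t$.

*Step 4 (output).* In the dual mode, return the slack vector $\theta s(t)$ and the corresponding $y$ for the original $c$. In the primal mode, put $v_j=(K-1)/t_j$ for $j\in J$ and return the solution of

$$\text{minimize }\sum_{j\in J}(z_j/v_j-1)^2\quad\text{subject to }Az=b,\ z_I=0. \tag{9}$$

An iteration is one pass beginning at Step 1. The run is abandoned if $S$ becomes empty, or if Step 4 is not reached within $N$ iterations.

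Conditions (4), (7) and (8) hold throughout, and $t$ never decreases. The weights in $I$ are integer powers of two, and between pivots they are at most $K/2$. Hence $0<x_j\le K$ for $j\in I$. By Lemma 1, whenever $x=\hat x(t)$ we have

$$s_j(t)\ge0\quad(j\in I),\qquad |s_j(t)|\le1/\theta\quad(j\in H). \tag{10}$$

Both modes are analyzed with the potential

$$\Psi=\sum_{j\in I\cup H}r_j^2+\frac98\sum_{j\in I}\log_2\frac K{w_j}.$$

**Lemma 3.** *(i) The potential is nonnegative, and initially it is at most $2nk$.*

*(ii) A pivot of type (a) or (c) lowers $\Psi$ by at least $1/8$. A pivot of type (b) does not raise it.*

*(iii) If Step 4 is reached, then $H=\emptyset$, and some $z$ satisfies $Az=b$ and $z_I=0$.*

**Proof.** Every term of $\Psi$ is nonnegative. Initially $|x_j-1|\le1/4$, so $\Psi\le\frac{25}{16}n+\frac98nk\le2nk$. This proves (i).

For $j\in I$ we have $r_j=2-x_j/w_j$. If $w_j$ is doubled, $r_j^2$ goes from $0$ to $1$ and the logarithmic term falls by $9/8$. If $w_j$ is halved, $r_j^2$ goes from $9/4$ to $1$ and the logarithmic term rises by $9/8$. In both cases $\Psi$ falls by $1/8$. If $j$ then leaves $I$, its remaining contribution drops from $1$ to $0$. A pivot of type (c) changes $r_j^2$ from $1$ to $0$, and one of type (b) deletes a nonnegative term. This proves (ii).

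If Step 2 can increase $t$ indefinitely, then $H=\emptyset$ by (8). Moreover $\hat x_I(t)$ is affine and bounded, hence constant. The derivative $z=d\hat x/dt$ therefore satisfies (iii). □

### 3.3. The dual mode

**Theorem 1.** *Suppose that (3) has an optimal solution whose slack vector has all its nonzero entries in $[1/\theta,\theta]$. Then the dual mode returns an optimal solution of (3).*

**Proof.** After $c$ is divided by $\theta$, there is an optimal slack vector $s^*$ with nonzero entries in $[\theta^{-2},1]$. Let $x^*$ be optimal for (2), so that $s^{*\mathrm T}x^*=0$. Put

$$\Phi=\Psi+2s^{*\mathrm T}x.$$

Initially $\Phi\le2nk+\frac52n\le4nk$. We show by induction that $s_J^*=0$ and that $\Phi$ never increases. While $s^*_J=0$, the set $S$ contains $s^*$, the value of $\Phi$ does not depend on $x_J$, and $\Phi\ge\Psi\ge0$.

For fixed $t$, the functions $s^{*\mathrm T}x$ and $c^{\mathrm T}x$ differ by a constant on the solutions of (4). Thus $\Phi$ is the objective of (5) plus a constant. By convexity it does not increase in Step 1.

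In Step 2, write $\dot x=d\hat x/dt$. We have $A\dot x=b=Ax^*$ and $s^*-s(t)\in\operatorname{Im}A^{\mathrm T}$. Lemma 1 and (10) give

$$\frac{d\Phi}{dt}=2(s^*-s(t))^{\mathrm T}\dot x=2(s^*-s(t))^{\mathrm T}x^*=-2s(t)^{\mathrm T}x^*\le0.$$

This holds however far $t$ moves, which is why the scales of $b$ play no role.

Suppose that $j$ is about to be released. Then $x_j=K$, so $2Ks_j^*\le\Phi\le4nk$. By (6), $s_j^*<\theta^{-2}$, and hence $s_j^*=0$. Every pivot lowers $\Phi$ by at least $1/8$, by Lemma 3. This completes the induction and shows that there are at most $32nk$ pivots. Step 4 is therefore reached within $N$ iterations.

The final vector $s=s(t)$ is dual feasible by (10), and $s_J=0$. With $z$ as in Lemma 3(iii),

$$s^{\mathrm T}x^*=(s-s^*)^{\mathrm T}x^*=(s-s^*)^{\mathrm T}z=0.$$

Thus $s$ is optimal for the scaled problem, and $\theta s$ is optimal for (3). □

### 3.4. The primal mode

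Immediate release loses control of the sign of a variable, since the remaining variables may still move by amounts comparable to its value. The primal mode therefore holds the variable until $t$ has grown by a further factor $K$. We show that holding is cheap, and that all later movements are too small to matter.

**Theorem 2.** *Suppose that (1) is feasible and $\theta\ge n\kappa_A$. Then the primal mode returns a solution of (1).*

**Proof.** Since $c=0$, the set $S$ contains $0$, and $s(t)\in\operatorname{Im}A^{\mathrm T}$.

*The number of iterations.* Step 1 does not increase $\Psi$. Consider any moment of Step 2, and put $z=(\hat x(t)-e)/t$. Then $Az=b$ and $z_i\ge-1/t$ for $i\in I$. Lemma 2(ii) gives an $f$ with $Af=b$, $f_I\ge0$ and $\|f-z\|_\infty\le\theta/t$.

For $j\in H$, (8) gives $|u_j-z_j|\le\theta/t$, so $|u_j-f_j|\le2\theta/t$. Write $s=s(t)$. Since $A\dot x=Af$, we have $s^{\mathrm T}\dot x=s^{\mathrm T}f$. Taking the moving targets into account and using (10), we obtain

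$$\frac{d\Psi}{dt}=-2s^{\mathrm T}\dot x+2\sum_{j\in H}s_ju_j=-2s_I^{\mathrm T}f_I+2\sum_{j\in H}s_j(u_j-f_j)\le\frac{4|H|}t.$$

Each index is held at most once, and only while $t_j\le t\le Kt_j$. The total increase of $\Psi$ is therefore at most $4n\ln K\le3nk$. By Lemma 3 there are at most $8(2nk+3nk)=40nk$ pivots of types (a) and (c). There are at most $n$ of type (b). Hence Step 4 is reached in some iteration $p\le N$.

*The output.* Let $t^{(i)}$ be the value of $t$ at the start of iteration $i$. We construct solutions $z^1,\dots,z^{p+1}$ of $Az=b$, for use in the analysis only. For $i\le p$, the vector $z^i$ will agree with $(x-e)/t$ on $I\cup H$ at the start of iteration $i$. We begin with $z^1=d$.

Fix $i$, and let $I,H,J$ be the sets in force during Steps 1 and 2 of that iteration. If $i<p$, let $z'=(x-e)/t$ just before the pivot, with any choice of $x_J$ satisfying (4). If $i=p$, let $z'$ be the vector of Lemma 3(iii).

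For $j\in I$, both $z_j^i$ and $z'_j$ lie in $[-1/t^{(i)},(K-1)/t^{(i)}]$. For $j\in H$, both lie within $\theta/t^{(i)}$ of $u_j$. Since $2\theta\le K$, we have $|z'_j-z^i_j|\le K/t^{(i)}$ on $I\cup H$. Apply Lemma 2(i) to $z'-z^i$ and the set $I\cup H$. It gives a solution $z^{i+1}$ of $Az=b$ that agrees with $z'$ on $I\cup H$ and satisfies

$$\|z^{i+1}-z^i\|_\infty\le n\kappa_AK/t^{(i)}\le\theta K/t^{(i)}. \tag{11}$$

A pivot leaves $x$ and $t$ unchanged and can only shrink $I\cup H$, so the construction continues.

Now let $j$ belong to the final set $J$. When $j$ entered $H$, its entry in this sequence was $v_j=(K-1)/t_j$. While $j$ is held, the entry changes by at most $2\theta/t_j$ per iteration. After its release we have $t^{(i)}\ge Kt_j$, so by (11) it changes by at most $\theta/t_j$ per iteration. Using (6),

$$\left|\frac{z^{p+1}_j}{v_j}-1\right|\le\frac{2N\theta}{K-1}\le\frac1{\sqrt n}.$$

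Thus $z^{p+1}$ is feasible for (9) and has objective value at most $1$. The optimal solution $z$ of (9) therefore satisfies $|z_j/v_j-1|\le1$ for every $j\in J$, and so $z\ge0$. □

## 4. Computing each step in $O(n^{1.53})$ amortized arithmetic operations

We store the two coefficient vectors of the affine function $s(t)$. Given these, Lemma 1 reduces Steps 1 and 2 to ratio tests, which take $O(n)$ operations. It remains to update $s(t)$ after a pivot.

### 4.1. Updating the step when one index changes

Let the columns of $Z$ form a basis of $V$, and put

$$M=Z(Z^{\mathrm T}DZ)^{-1}Z^{\mathrm T},$$

with $M=0$ if $V=\{0\}$. For every $h$, the product $Mh$ is the unique $v\in V$ with $Dv-h\in V^\perp$. A pivot changes the weight and target of one index, or releases that index, or does both.

**Lemma 4.** *Let $q=Me_j$.*

*(i) Suppose that $D_{jj}$ changes by $\delta$ and stays positive, and that $g_j(t)$ changes by an affine function $\gamma(t)$. Then $1+\delta q_j>0$, and the new values are*

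$$M'=M-\frac{\delta}{1+\delta q_j}\,qq^{\mathrm T},\qquad s'(t)=s(t)-\frac{\delta s_j(t)+\gamma(t)}{1+\delta q_j}\,q.$$

*(ii) Suppose that $j$ is added to $J$. If $q_j>0$, the new values are*

$$M'=M-\frac{qq^{\mathrm T}}{q_j},\qquad s'(t)=s(t)-\frac{s_j(t)}{q_j}\,q.$$

*Otherwise $q_j=0$ and $s_j(t)$ is constant. If this constant is zero, $M$ and $s(t)$ are unchanged. If it is nonzero, $S$ becomes empty.*

**Proof.** In (i), let $D'$ and $g'$ be the new data. The number $1+\delta q_j$ is the ratio of the determinants of $Z^{\mathrm T}D'Z$ and $Z^{\mathrm T}DZ$, so it is positive. The expression for $M'$ is the Sherman–Morrison formula. Since $q\in V$ and $Dq-e_j\in V^\perp$, substitution gives $s'(t)\in S$ and $D's'(t)+g'(t)\in V^\perp$.

In (ii), the new subspace $V'$ has orthogonal complement $V^\perp+\mathbb Re_j$. If $q_j>0$, the formulas subtract from $Mh$ and from $s(t)$ the multiple of $q$ that makes the $j$th entry zero. Since $Dq\in V'^\perp$, the results satisfy the conditions that define $M'h$ and $s'(t)$. If $q_j=0$, then $Z^{\mathrm T}e_j=0$, so the $j$th entry is constant on $S$. □

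### 4.2. The complexity of a run

We use two results on fast linear algebra. Multiplication, elimination and the solution of linear systems of order $n$, including singular systems, take $O(n^{2.38})$ operations [19,20]. The product of an $n\times\lceil n^{0.53}\rceil$ matrix and a $\lceil n^{0.53}\rceil\times n$ matrix takes $O(n^{2.06})$ operations [20].

**Theorem 3.** *For any input and any $\theta\ge1$, a run of either mode can be carried out in $O(n(m^2+\nu)\log(n+\theta))$ arithmetic operations. With fast matrix multiplication it can be carried out in $O(n^{2.53}\log(n+\theta))$ operations.*

**Proof.** Initially $M=A^{\mathrm T}(AA^{\mathrm T})^{-1}A$ and $s(t)=c-M(c+g(t))$. There are at most $N=O(n\log(n+\theta))$ pivots. By Lemma 4, each needs $O(n)$ operations, at most two columns of $M$, and at most two rank-one updates.

For the first bound, store an $m\times m$ matrix $Q$ with $M=A^{\mathrm T}QA$. To obtain a column, compute $h=QAe_j$ and then $q=A^{\mathrm T}h$. Subtracting a multiple of $qq^{\mathrm T}$ from $M$ amounts to subtracting the same multiple of $hh^{\mathrm T}$ from $Q$. A pivot thus costs $O(m^2+\nu)$ operations. The initialization and Step 4 cost $O(nm^2)$.

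For the second bound, store $M$ as an explicit $n\times n$ matrix minus at most $\lceil n^{0.53}\rceil$ pending rank-one terms. A column then costs $O(n^{1.53})$ operations. When the list of pending terms is full, subtract them all from the explicit matrix with one rectangular product. This costs $O(n^{2.06-0.53})=O(n^{1.53})$ operations per term. The initialization and Step 4 cost $O(n^{2.38})$. □

## 5. Initiating the algorithm

The starting point in Section 3.2 is explicit, so only the column scaling and $\theta$ remain to be chosen.

### 5.1. Scaling the columns

Dadush et al. [8] compute a nearly optimal scaling in $O(m^2n^2+n^3)$ operations, which exceeds our budget. The next lemma uses their shortest-path construction of elementary vectors, but from only one root in each component.

**Lemma 5.** *In $O(nm^2)$ operations, or in $O(n^{2.38})$ operations, one can find a positive diagonal $\Lambda$ such that $\kappa_{A\Lambda}\le\kappa_{A\Lambda'}^3$ for every positive diagonal $\Lambda'$. In particular, $\kappa_{A\Lambda}\le(\bar\chi_A^*)^3$.*

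**Proof.** Compute a basis $B$ and the tableau $T=A_B^{-1}A$, with rows indexed by $B$. Join $i\in B$ to $j\notin B$ when $T_{ij}\ne0$. In each component of this bipartite graph, grow a breadth-first tree. Define $\Lambda=\operatorname{diag}(\lambda)$ by setting $\lambda=1$ at the roots and $\lambda_i=|T_{ij}|\lambda_j$ on tree edges.

Consider a tree path from a root to another vertex. It is a shortest path, so it has no chord. Put $h_j=\pm\lambda_j$ at its nonbasic vertices and $h_j=0$ at all other nonbasic indices. Extend $h$ to a vector of $\ker A$ by $h_i=-\sum_{j\notin B}T_{ij}h_j$. The signs can be chosen successively so that $h_i=0$ at every interior basic vertex of the path. Then $|h|$ agrees with $\lambda$ at both ends.

Any kernel vector supported within the support of $h$ also vanishes at those interior vertices. This determines its nonbasic entries up to a common factor, so $h$ is elementary.

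Let $\kappa'=\kappa_{A\Lambda'}$. Since $\Lambda'^{-1}h$ is elementary for $A\Lambda'$, each ratio $\lambda_j/\lambda'_j$ is within a factor $\kappa'$ of the ratio at its root. These ratios therefore vary by a factor of at most $\kappa'^2$ within a component. The kernel is a direct sum over the components, so each elementary vector is supported in one of them. Hence $\kappa_{A\Lambda}\le\kappa'^3$. □

### 5.2. Linear feasibility

We choose $\theta$ by repeated squaring, a device attributed to Renegar in [5]. Each run has an iteration limit proportional to $\log\theta$, so the search costs only a constant factor.

**Theorem 4.** *Let $A$ be a real $m\times n$ matrix of rank $m$, let $b\in\mathbb R^m$, and put $\ell=\log(n+\bar\chi_A^*)$. A deterministic algorithm, given only $A$ and $b$, finds either a solution of (1) or a vector $y$ with $A^{\mathrm T}y\le0$ and $b^{\mathrm T}y>0$. It makes $O(n\ell)$ pivots. It can be implemented in $O(n(m^2+\nu)\ell)$ arithmetic operations, or, with fast matrix multiplication, in $O(n^{2.53}\ell)$ operations.*

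**Proof.** By Lemma 5 we may assume that $\kappa_A\le(\bar\chi_A^*)^3$. Consider the auxiliary problem

$$\text{minimize }\xi\quad\text{subject to }Ax-\xi Ae=b,\ x\ge0,\ \xi\ge0. \tag{12}$$

Its dual maximizes $b^{\mathrm T}y$ and has slack vector $(s,1-e^{\mathrm T}s)$, where $s=-A^{\mathrm T}y$. The feasible slack vectors form a polytope. Its vertices are $(0,1)$ and the vectors $(h,0)$, where $h\ge0$ is elementary in $\operatorname{Im}A^{\mathrm T}$ and $e^{\mathrm T}h=1$. The nonzero entries of every vertex thus lie in $[1/(n\kappa_A),1]$. By Farkas' lemma, the optimal value is positive exactly when (1) is infeasible.

Start with $\theta=2n$. Run the primal mode on (1) and the dual mode on (12), and check any outputs directly. If neither is a solution or a certificate, replace $\theta$ by $\theta^2$ and repeat.

Once $\theta\ge n\kappa_A$, the trial succeeds: by Theorem 2 if (1) is feasible, and by Theorem 1 otherwise. The last trial therefore has $\log\theta=O(\ell)$. Since $\log\theta$ doubles between trials, its sum over all trials is also $O(\ell)$. The iteration limit and Theorem 3 give the stated bounds. □

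### 5.3. Linear optimization

**Theorem 5.** *Let $R\ge1$, and suppose that (3) has an optimal solution whose slack vector has all its nonzero entries in $[1/R,R]$.*

*(i) If $R$ is given, an optimal solution of (3) can be found within the bounds of Theorem 4, with $\ell$ replaced by $\log(n+R)$.*

*(ii) Without knowledge of $R$, optimal solutions of both (2) and (3) can be found within those bounds, with $\ell$ replaced by $\log(n+R+\bar\chi_A^*)$.*

**Proof.** Part (i) follows from Theorems 1 and 3 with $\theta=R$.

For (ii), compute $\Lambda$ by Lemma 5 and use the same sequence of values of $\theta$ as above. In each trial, run the dual mode on the original problem. If it reaches Step 4, it returns a dual feasible $s$ with $s_J=0$, and $b\in\operatorname{Im}A_J$ by Lemma 3(iii). If $b=0$, take $x=0$. Otherwise run the primal mode on $(A\Lambda)_Jz=b$, $z\ge0$, after deleting redundant equations.

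A nonnegative output, scaled back and extended by zeros, is complementary to $s$. It then proves both vectors optimal. Deleting columns does not increase the circuit imbalance, so the trial succeeds once $\theta\ge\max\{R,n\kappa_{A\Lambda}\}$. The costs sum as before. □

**Corollary 1.** *The bounds with exponent $2.53$ in Theorems 4 and 5 remain valid when the primal and dual sides are exchanged. Thus Theorem 4 extends to systems $A^{\mathrm T}y\le c$. Theorem 5 extends to problems (2) that have an optimal solution with nonzero entries in $[1/R,R]$, and part (i) then returns an optimal solution of (2).*

**Proof.** The case $m=n$ reduces to linear equations. Otherwise compute a matrix $\bar A$ of full row rank with $\ker\bar A=\operatorname{Im}A^{\mathrm T}$. The data $(\bar A,\bar Ac,d)$ exchange the roles of $x$ and $s$ and preserve complementarity. The kernels of $\bar A\Lambda^{-1}$ and $A\Lambda$ are orthogonal complements, so they have the same circuit imbalance. Lemma 5 therefore gives the same bound for $\bar A$ as for $A$. □

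For example, a linear program (2) that is known to have a 0–1 optimal solution can be solved in $O(n^{2.53}\log n)$ operations for arbitrary real data, although the optimum returned need not be 0–1. The usual linear program for a Markov decision problem with $m$ states, $n$ state–action pairs and discount factor $\beta<1$ satisfies the hypothesis with $R=m/(1-\beta)$ [21].

The hypothesis of Theorem 5 also holds with a moderate $R$ for most objectives. The argument is that of the isolation lemma [22].

**Corollary 2.** *Fix $A$ and $b$. Let the entries of $c$ be independent random variables in $[-1,1]$ with densities at most $\phi$. Then one can find optimal solutions of (2) and (3), or prove one of them infeasible, in an expected number of $O(n^{2.53}\log(n+\phi+\bar\chi_A))$ arithmetic operations.*

**Proof.** Test both problems for feasibility by Theorem 4 and Corollary 1. If both are feasible, apply Theorem 5(ii). It remains to bound the expectation of $\log R$, where we set $R=1$ in the infeasible cases.

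Fix a basis $B$ and order the vectors $y$ lexicographically by $(b^{\mathrm T}y,A_B^{\mathrm T}y)$. When both problems are feasible, each of these coordinates is bounded above on the dual feasible set. That set therefore has a greatest point $y^*$, which is an optimal vertex. Its slack vector satisfies $\|s^*\|_\infty\le1+m\kappa_A$, because every tableau entry is at most $\kappa_A$ in absolute value.

If $s_j^*>0$, then by convexity $y^*$ is also the greatest point satisfying the constraints other than the $j$th. That point does not depend on $c_j$. Conditioning on the other entries of $c$ gives

$$\Pr[\,0<s_j^*<\varepsilon\,]\le\phi\varepsilon.$$

Hence the least admissible $R$ satisfies $\Pr[R>\rho]\le n\phi/\rho$ for $\rho\ge1+m\kappa_A$. The expectation of $\log R$ is therefore $O(\log(n+\phi+\bar\chi_A))$. □

## 6. Concluding remarks

We have shown that, in the real-number model, an exact solution of (1) needs only $O(n\log(n+\bar\chi_A^*))$ rank-one updates, however many scales the right-hand side contains.

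The main open question is whether the same bound holds for optimization when both $b$ and $c$ are unrestricted. Our proof releases a variable when its optimal dual slack is too small to be positive, and this inference fails when the slacks themselves have many scales.

The question of sparsity raised in [6] is answered only in part. Our pivots need no block triangular form, and in the first implementation they use $A$ only through products with vectors. The matrix $Q$ is dense, however, and it would be useful to replace it by a sparse factorization. We have also not studied the bit length of intermediate numbers or the effect of rounding errors.
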